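# Singularities and marginal likelihood of discrete concentration graph models with one hidden binary variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-sample expansions of the marginal likelihood are derived for discrete undirected graphical models with one hidden binary variable. The priors are positive, light-tailed densities on the log-linear parameters, for instance Gaussian ones. When the neighbours of the hidden node induce a decomposable graph, we determine the learning coefficient and its multiplicity at every parameter value, for all numbers of levels. The coefficient is always a multiple of 1/4. For an arbitrary graph, we give a closed formula for the coefficient when the data are generated without the hidden variable. Without decomposability the singularities can be arbitrarily complicated. On one fixed graph with ten observed nodes, as the numbers of levels grow, every real algebraic singularity occurs locally, up to a smooth factor, in a set of observationally equivalent parameters.

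**Keywords:** Bayesian information criterion; decomposable graphs; hidden variables; identifiability; latent class; log-linear models; real log canonical threshold; universality

## 1. Introduction

A latent class model whose observed variables remain associated within classes can be specified by an undirected graph with a hidden node. In applications the graph has to be chosen, and it has to be decided whether the hidden node is needed at all. These comparisons involve distributions at which the larger model is not identified, where the usual asymptotic theory fails [4].

Stanghellini and Vantaggi [15] studied these models for a binary hidden variable. They gave a graphical condition for the parametrization to have full rank whenever all interaction parameters are non-zero. Motivated by the failure of standard procedures, they also derived equations for sets on which the rank drops. Generic identifiability and dimension are treated in [2] and, for decomposable graphs, in [1]. These results do not say what replaces the standard theory at a singular point.

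For the marginal likelihood, Watanabe [17] showed that the penalty $(p/2)\log N$ of the Bayesian information criterion (BIC) must be replaced by $\lambda\log N-(m-1)\log\log N$. The *learning coefficient* $\lambda$ and its *multiplicity* $m$ depend on the true distribution, and they are the input of the singular BIC of Drton and Plummer [5]. Rusakov and Geiger [13] computed them for the two-class model with binary items, Lin [10] for two ternary items, and Zwiernik [18] obtained formulas for binary latent trees. In all these models the observed variables are independent given the hidden ones. We know of no corresponding result for graphs that allow general associations among the observed variables.

In this paper we find $\lambda$ and $m$ at every parameter value of every model in which the neighbours of the hidden binary node induce a decomposable graph. The priors are positive and light-tailed in the log-linear parameters. For every graph, we give a closed formula for $\lambda$ when the hidden variable is superfluous. We then show that some restriction on the graph is needed for a classification at all points. A single non-decomposable graph, with enough levels, reproduces locally any system of polynomial equations. This is a universality theorem in the sense of Mnëv [12] and Vakil [16].

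Section 2 introduces the models and the priors, and Section 3 states the results. Section 4 describes the set of equivalent parameters and proves the first theorem. Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2. The model and its marginal likelihood

Let $G^K$ be an undirected graph on $K=\{0\}\cup O$. The variable $A_0$ is hidden and binary. For $v\in O$, the variable $A_v$ is observed and has levels $0,\dots,l_v-1$, with $l_v\ge2$. Let $S\subseteq O$ be the set of neighbours of node 0.

For $B\subseteq O$, write $G^B$ for the induced graph, $\bar G^B$ for its complement, $\mathcal X_B$ for the set of cells $x_B$, and $l_B=|\mathcal X_B|$. Let $V_B$ be the span of the functions on $\mathcal X_B$ that depend only on $x_C$ for some complete $C\subseteq B$. The empty set counts as complete, so that
$$
d_B=\dim V_B=\sum_{C\subseteq B\text{ complete}}\ \prod_{v\in C}(l_v-1).
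$$
We abbreviate $\mathcal X=\mathcal X_S$ and $V=V_S$. For $B\subseteq S$, let $\operatorname{lk}B$ be the set of nodes of $S\setminus B$ adjacent to every node of $B$.

The joint distribution is proportional to $\exp\{f(x)+x_0h(x_S)\}$, where $f\in V_O$, $f(0)=0$ and $h\in V$. The parameter $\beta=(f,h)$ ranges over a whole vector space of dimension $p=d_O+d_S-1$; in particular, interactions may vanish. With $\psi(z)=\log(1+e^z)$, the observed distribution is
$$
P_\beta(x)\propto\exp\{f(x)+\psi(h(x_S))\}.
$$
We fix a true value $\beta_0=(f_0,h_0)$ and put $P_0=P_{\beta_0}$ and $w=e^{h_0}$. The *identified set* is $\{\beta:P_\beta=P_0\}$.

Throughout, the prior density $\varphi(\beta)$ is continuous, positive, and $O(e^{-a\|\beta\|})$ for every $a>0$. For $N$ independent observations from $P_0$, let $L_N$ be the marginal likelihood and $\hat\ell_N$ the supremum of the log-likelihood. We seek $\lambda$ and $m$ such that
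$$
\log L_N=\hat\ell_N-\lambda\log N+(m-1)\log\log N+O_p(1).\tag{1}
$$

A *square* $Q=(x^{00},x^{10},x^{01},x^{11})$ in $\mathcal X$ is obtained by choosing an ordered pair of distinct non-adjacent nodes of $S$, two ordered levels for each, and one level for every other node. The two nodes are its *directions*. For a function $g$, put
$$
\partial_Qg=g(x^{10})-g(x^{00}),\qquad \partial'_Qg=g(x^{01})-g(x^{00}),
$$
$$
\Delta_Qg=g(x^{11})-g(x^{10})-g(x^{01})+g(x^{00}).
$$
By the Hammersley–Clifford theorem [9], $g\in V$ if and only if $\Delta_Qg=0$ for every square. For $h\in V$,
$$
\Delta_Q\psi(h)=\partial_Qh\;\partial'_Qh\int_0^1\!\!\int_0^1\psi''\big(h(x^{00})+r\,\partial_Qh+r'\partial'_Qh\big)\,dr\,dr'.\tag{2}
$$
The integral lies between $e^{-\|h\|}/4$ and $1/4$, where $\|\cdot\|$ is the maximum norm. We shall use
$$
E(h)=\max_Q|\Delta_Q\psi(h)-\Delta_Q\psi(h_0)|,\qquad q(h)=\max_Q|\partial_Qh\;\partial'_Qh|,
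$$
both being zero if there are no squares. An $h\in V$ occurs in the identified set exactly when $E(h)=0$, and it then determines $f$. The symbol $\asymp$ means that the ratio of the two sides is bounded above and below by positive constants.

## 3. Main results

The first theorem uses two definitions.

**Definition 1 (Contexts and splits).** A *context* is a set $Z=\{x\in\mathcal X:x_C=c\}$ with $C\subseteq S$ complete. Its *branches* are the node sets of the connected components of $G^{S\setminus C}$. A branch $J$ is *relevant* if the restriction of $h_0$ to $Z$ depends on $x_J$. A context is *dependent* if it has at least two relevant branches. A *split* is a pair $(Z,J)$ with $Z$ dependent and $J$ relevant.

On a context, every element of $V$ is a sum of functions of single branches. For a split we can therefore write $w=ts$ on $Z$, where $t$ depends only on $x_J$, $s$ does not depend on $x_J$, and both are positive and non-constant.

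The splits are determined by $P_0$. Indeed, by (2), $(Z,J)$ is a split exactly when $A_J$ is not independent of the other branches given $A_C=c$ and $A_{O\setminus S}=0$.

Let $\mathcal A\subseteq\mathcal X$ be the union of the dependent contexts, and define
$$
U=\{g\in V:g=0\text{ on }\mathcal A\},\qquad u=\dim U,
$$
$$
\mathcal N=\{\zeta\in\mathbb R^{\mathcal A}:\zeta|_Z\in\operatorname{span}(t,s)\text{ for every split}\},\qquad\delta=\dim\mathcal N.
$$

**Definition 2 (Admissible pairs).** A pair of subspaces $U_0\subseteq U_1\subseteq U$ is *admissible* if, for every square $Q$, either $\partial_Q$ vanishes on $U_0$ or $\partial'_Q$ vanishes on $U_1$. Its *cost* is $2u-\dim U_0-\dim U_1$. Let $k$ be the least cost. Let $m$ be the largest number of distinct pairs of least cost that form a chain
$$
U_0^1\subseteq\dots\subseteq U_0^m\subseteq U_1^m\subseteq\dots\subseteq U_1^1 .
$$

The pair $(0,U)$ shows that $k\le u$. Remark 1 in Section 4 expresses $k$ as the rank of a matrix.

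**Theorem 1.** *Let $G^S$ be decomposable. For all numbers of levels and every $\beta_0$, the expansion (1) holds with*
$$
\lambda=\frac{p-u-\delta}{2}+\frac k4
$$
*and with $m$ as in Definition 2. Moreover, on every bounded set of parameters, the distance from $\beta$ to the identified set is at most a constant times $\|P_\beta-P_0\|^{1/2}$.*

The assumption holds whenever $G^K$ is decomposable. By the last statement, a bounded estimator that fits $P_0$ at rate $N^{-1/2}$ approaches the identified set at rate $N^{-1/4}$ or faster.

**Corollary 1.** *If $G^S$ is decomposable, the following are equivalent:*

1. *the Jacobian of $\beta\mapsto P_\beta$ has rank $p$ at $\beta_0$;*
2. *$\beta_0$ is isolated in the identified set;*
3. *$\lambda=p/2$;*
4. *$u=\delta=0$.*

**Example 1.** Example 6 of [15] has binary variables, $S=O$, and cliques $\{1,2,3,4\}$, $\{4,5\}$, $\{4,6\}$, so $p=39$. The nine equations displayed there say that $h_0$ is constant on $\{x_4=1\}$. Take a generic solution. Then $\mathcal A=\{x_4=0\}$. This context has three relevant branches, which forces $\delta=0$.

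The space $U$ has dimension 10. Its only pair of least cost has $U_0=U_1$ equal to the functions in $U$ that are free of $x_5$ and $x_6$. Thus $k=4$, $m=1$ and $\lambda=31/2$. Half the number of parameters is $39/2$, and half the rank of the Jacobian is $29/2$, so neither gives the correct penalty.

The singular BIC requires the coefficients at generic distributions of submodels. These can be read from the graph.

**Theorem 2.** *(i) Let $G^K$ be arbitrary, and let $P_0$ factorize according to $G^O$, so that the hidden variable is superfluous. Then (1) holds with*
$$
\lambda=\frac p2-\frac14\max_{C\subseteq S\text{ complete}}l_C\,(1+d_{\operatorname{lk}C}),
$$
*and with $m$ given by Definition 2 for $U=V$.*

*(ii) Let $G^S$ be decomposable. Let $H$ be obtained from $G^K$ by deleting edges, let $\beta_0$ be generic in the model of $H$, and let $T$ be the set of neighbours of 0 in $H$. If $T$ is complete in $G^S$, part (i) applies. Otherwise $\bar G^T$ has exactly one component $B$ with more than one node, and $m=1$. If $\bar G^B$ is bipartite and no edge of $H$ joins its two sides, then*
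$$
\lambda=p/2-l_{\operatorname{lk}B}.
$$
*In the remaining cases $\lambda=p/2$.*

**Example 2.** Let $S=O$ consist of $n\ge4$ binary variables, and let the hidden variable be superfluous. If $G^O$ is a path, then $p=4n-1$ and $\lambda=(6n-3)/4$. If it is a cycle, then $p=4n+1$ and $\lambda=3n/2$. If it has no edges, then $\lambda=3n/4$. Rusakov and Geiger [13] found this last value as the contribution of interior parameter points. Their overall coefficient is smaller because their prior gives more mass to nearly empty classes.

The situation changes when decomposability is dropped.

**Theorem 3.** *Let $S=O$ have ten nodes, and let $\bar G^O$ consist of five disjoint edges. Give $M$ levels to three nodes lying on different edges of $\bar G^O$, and two levels to the other seven. Let $\Phi(z)$ be any finite vector of real polynomials in finitely many variables, with $\Phi(0)=0$.*

*For all sufficiently large $M$ there are a point $\beta_0$ and local analytic coordinates $(z,z',z'')$ centred at $\beta_0$ such that the functions $P_\beta(x)-P_0(x)$ generate the same ideal of analytic germs as the entries of $z'$ and $\Phi(z)$. In particular, near $\beta_0$,*
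$$
\|P_\beta-P_0\|\asymp\|z'\|+\|\Phi(z)\| ,
$$
*and the identified set is the product of $\{\Phi=0\}$ with a Euclidean space.*

For instance, take $\Phi(z)=z^r$. There are then parameters at distance of order $N^{-1/(2r)}$ from the identified set that cannot be consistently distinguished from $\beta_0$ with $N$ observations. For a smooth prior concentrated near $\beta_0$ and positive there, the learning coefficient is $\tfrac12\dim z'+1/(2r)$. Thus both the exponent $1/2$ and the denominator 4 in Theorem 1 fail, by arbitrary amounts, on this graph.

## 4. Structure of the identified set

We begin with two lemmas on volumes, valid for every graph and proved in Appendix A. The first is the standard link between volumes and marginal likelihoods [17], adapted to an unbounded parameter space. Constants $c,C>0$ may change from line to line.

**Lemma 1.** *Put $\mathcal V(\varepsilon,R)=\operatorname{vol}\{h\in V:\|h\|\le R,\ E(h)\le\varepsilon\}$ and $\omega(\varepsilon)=\varepsilon^\rho\{\log(1/\varepsilon)\}^{m-1}$. Suppose that, for $0<\varepsilon\le1/2$, we have $\mathcal V(\varepsilon,R)\le e^{CR}\omega(\varepsilon)$ for all $R\ge1$, and $\mathcal V(\varepsilon,R_0)\ge c\,\omega(\varepsilon)$ for some fixed $R_0$. Then (1) holds with $\lambda=(d_O-1+\rho)/2$.*

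**Lemma 2.** *For any subspace $U\subseteq V$, with $k$ and $m$ as in Definition 2,*
$$
\operatorname{vol}\{g\in U:\|g\|\le1,\ q(g)\le\varepsilon\}\asymp\varepsilon^{k/2}\{\log(1/\varepsilon)\}^{m-1},\qquad0<\varepsilon\le1/2 .
$$

For products of coordinates such volumes follow from Newton polyhedra [10], and a single product of linear forms is treated in [8]. Lemma 2 concerns many products of linearly dependent forms. Its proof uses the half-integrality idea familiar from submodular vertex cover [7].

**Remark 1.** Regard $\partial_Q$ and $\partial'_Q$ as vectors of $U^*$. By the matrix form of the matroid intersection theorem [11], the rank of $\sum_Qz_Q\,\partial_Q\otimes\partial'_Q$ for generic $z_Q$ is the least value of $\dim W+\dim W'$ over subspaces such that each $Q$ has $\partial_Q\in W$ or $\partial'_Q\in W'$. Squares occur with both orders of their directions, so $(W,W')$ may be replaced by $(W+W',W\cap W')$. Hence this rank is $k$.

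Call a function of two arguments *additive* if it is a sum of functions of one argument.

**Lemma 3.** *Let $t(x)$ and $s(y)$ be positive and non-constant. Then $\xi$ and $ts\xi$ are both additive if and only if $\xi\in\operatorname{span}(1/t,1/s)$.*

*Proof.* Write $\xi=\xi_1(x)+\xi_2(y)$, and use brackets for classes modulo constants. Modulo additive functions, $ts\xi$ equals $[t\xi_1]\otimes[s]+[t]\otimes[s\xi_2]$. This vanishes exactly when $[t\xi_1]=a[t]$ and $[s\xi_2]=-a[s]$ for some real $a$. ∎

The next lemma controls how contexts overlap.

**Lemma 4.** *Let $Z$ be a dependent context, $Z'$ any context, and $x\in Z\cap Z'$.*

*(a) Some relevant branch $J$ of $Z$ is contained in a relevant branch $J'$ of $Z'$. There is $x'\in Z\cap Z'$, differing from $x$ only in $J$, with $w(x')\ne w(x)$.*

*(b) If $Z'$ is not dependent, then $Y=\{y\in Z':y_{J'}=x_{J'}\}$ lies in the context of a split whose factors $t$ and $s$ are both constant on $Y$.*

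*Proof.* Let $C$ and $C'$ be the complete sets defining the contexts. Since $C'$ meets at most one branch of $Z$, some relevant branch $J$ avoids $C'$. Being connected, $J$ lies in a branch $J'$ of $Z'$. Varying $x_J$ keeps the cell in $Z\cap Z'$ and does not leave $h_0$ constant. This proves (a).

Let $\operatorname{bd}J$ be the set of neighbours of $J$ in $S\setminus J$. It is contained in $C$, so $Z^*=\{y:y_{\operatorname{bd}J}=x_{\operatorname{bd}J}\}$ is a context containing $Z$, and $(Z^*,J)$ is a split. Also $\operatorname{bd}J\subseteq J'\cup C'$, so $Y\subseteq Z^*$. On $Y$ the factor $t$ is constant because $y_J=x_J$. The function $w$ is constant there because $J'$ is the only relevant branch of $Z'$. Hence $s$ is constant too. ∎

A square *crosses* the split $(Z,J)$ if it lies in $Z$ and has exactly one direction in $J$. Let $F$ be the set of $g\in\mathbb R^{\mathcal A}$ satisfying
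$$
\Delta_Qg=0,\qquad\Delta_Q\psi(g)-\Delta_Q\psi(h_0)=0\tag{3}
$$
for all squares crossing a split. For a single split, these equations describe the familiar indeterminacy of a two-way latent class model [6, 14]. The next proposition shows how these indeterminacies fit together.

**Proposition 1.** *The map $g\mapsto\theta=(1-e^g)/(1+e^g)$ identifies $F$ with the part $\|\theta\|<1$ of a product of smooth affine quadrics of total dimension $\delta$. On the context of each split, every $g\in F$ is a function of $(t,s)$.*

*Proof.* Fix a split and view functions on $Z$ as matrices with rows indexed by $x_J$. Equations (3) say that
$$
\frac{1+ts}{1+e^g}\quad\text{and}\quad\frac{e^g(1+ts)}{1+e^g}
$$
have rank one. Their sum $1+ts$ has rank two, so their row and column spaces lie in those of the sum. They are therefore $(1,t)\Pi(1,s)^T$ and $(1,t)(I-\Pi)(1,s)^T$, where $\Pi$ and $I-\Pi$ are singular $2\times2$ matrices. Equivalently, $2\Pi-I$ has trace 0 and determinant $-1$. Taking the difference of the two matrices, we see that (3) holds for this split if and only if
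$$
(1+w)\theta=\gamma(1-w)+\alpha t+\alpha's\ \text{ on }Z,\qquad\gamma^2+\alpha\alpha'=1,\tag{4}
$$
for some real $\gamma,\alpha,\alpha'$. This proves the last assertion.

Consider two splits whose contexts meet, and take $x,x'$ from Lemma 4(a). For each of the two splits, $t$ or $s$ is constant on $\{x,x'\}$. Every function on this pair is uniquely of the form $c_0+c_1w$. For the function $\alpha t+\alpha's$, the product of the two coefficients is $\alpha\alpha'$.

Now let $c_0,c_1$ be the coefficients of $(1+w)\theta$. By (4), $(c_0-\gamma)(c_1+\gamma)=1-\gamma^2$, that is,
$$
c_0c_1+\gamma(c_0-c_1)=1 .
$$
If $c_0=c_1$, then $\theta(x)=\pm1$, which is impossible. Hence the two splits have the same $\gamma$.

Partition $\mathcal A$ into blocks by merging dependent contexts that meet. The space $\mathcal N$ is the direct sum of its restrictions $\mathcal N_b$ to the blocks. For $\zeta\in\mathcal N_b$, we have just seen that $\alpha\alpha'$ is the same for all splits in the block, so it defines a quadratic form $\Gamma_b(\zeta)$. The solutions on the block are therefore
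$$
\theta=\frac{\gamma(1-w)+\zeta}{1+w},\qquad(\gamma,\zeta)\in\mathbb R\times\mathcal N_b,\quad\gamma^2+\Gamma_b(\zeta)=1,\quad\|\theta\|<1 .
$$
The map $(\gamma,\zeta)\mapsto\theta$ is linear, and it is injective since $1,t,s,ts$ are linearly independent. Finally, the set where a quadratic form equals 1 is a smooth hypersurface. ∎

From now until the end of the section, $G^S$ is decomposable. Any two non-adjacent nodes are then separated by a complete set [9]. Consequently, *every square lies in a context in which its directions belong to different branches*. This is the only use of decomposability in the proof of Theorem 1.

**Proposition 2.** *Let $g\in F$, let $\bar g$ be its extension by zero to $\mathcal X$, and let $g'\in U$. Then $\bar g\in V$ and, for every square,*
$$
\Delta_Q\psi(\bar g+g')-\Delta_Q\psi(h_0)=\Delta_Q\psi(g').\tag{5}
$$
*Moreover $1-1_{\mathcal A}\in U$, and adding a multiple of this function to $g'$ does not change $q(g')$.*

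*Proof.* Place $Q$ in a context $Z$ with its directions in different branches. There are three cases.

If $Z$ is dependent, then $g'=0$ and $1_{\mathcal A}=1$ on $Z$. Either $Q$ crosses a split, or both its directions lie in irrelevant branches and $g$ and $h_0$ are constant on it by Proposition 1. In both cases (3) holds for $Q$.

Suppose that $Z$ is not dependent but meets $\mathcal A$. By Lemma 4 it has exactly one relevant branch $J'$. Each subset $Y$ of $Z$ obtained by fixing $x_{J'}$ either avoids $\mathcal A$, or lies in $\mathcal A$ with $g$ constant on it. Thus $h_0$, $\bar g$ and $1_{\mathcal A}$ depend only on $x_{J'}$ on $Z$. So does $g'$, since it is a sum over branches and vanishes on at least one set $Y$. All these functions are constant along one direction of $Q$, so all terms in (5) vanish, as does $\partial_Qg'\,\partial'_Qg'$.

If $Z$ avoids $\mathcal A$, then $\bar g=1_{\mathcal A}=0$ on $Z$, and $\Delta_Q\psi(h_0)=0$ because $Z$ is not dependent.

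In each case $\Delta_Q\bar g=\Delta_Q1_{\mathcal A}=0$, equation (5) holds, and $\partial_Qg'\,\partial'_Qg'$ is unchanged by adding a multiple of $1-1_{\mathcal A}$. ∎

Let $\pi$ be the orthogonal projection of $V$ onto $U$. The map $h\mapsto(h|_{\mathcal A},\pi h)$ is a linear isomorphism from $V$ onto $V|_{\mathcal A}\times U$, and $F\subseteq V|_{\mathcal A}$ by Proposition 2. In these coordinates the problem separates.

**Proposition 3.** *There is a constant $C$ such that, for $R\ge1$ and $h\in V$ with $\|h\|\le R$,*
$$
C^{-1}E(h)\ \le\ \operatorname{dist}(h|_{\mathcal A},F)+q(\pi h)\ \le\ e^{CR}E(h).\tag{6}
$$

*Proof.* A vector $\eta$ is in the kernel of the differential of (3) at $h_0|_{\mathcal A}$ exactly when $\eta$ and $\eta/(1+w)$ are additive across every split. By Lemma 3, this says that $w\eta/(1+w)\in\mathcal N$. So the kernel has dimension $\dim F$.

The same holds at every $g\in F$. Indeed, by (5), $\bar g$ occurs in the identified set, so it gives the same splits and the same $F$ and may take the place of $h_0$. Thus the kernel is everywhere the tangent space of $F$.

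Let $E_{\mathcal A}(g)$ be the largest absolute value of the left sides of (3). By the preceding paragraph and compactness, $\operatorname{dist}(g,F)\le C(R)E_{\mathcal A}(g)$ for all $g\in\mathbb R^{\mathcal A}$ with $\|g\|\le R$.

We can take $C(R)=e^{CR}$. To see this, exponentiate (3) to obtain rational equations in $e^g$. The best constant in the corresponding inequality for $\operatorname{dist}(e^g,e^F)$ on $[e^{-R},e^R]^{\mathcal A}$ is a finite semialgebraic function of $e^R$. It therefore grows at most polynomially in $e^R$ [3, Section 2.6]. Passing between the two forms of the distances and of the equations costs at most a factor $e^{CR}$.

Now let $g\in F$ be nearest to $h|_{\mathcal A}$, at distance $r$. Then $r\le e^{CR}E(h)$. The function $h'=\bar g+\pi h$ has coordinates $(g,\pi h)$, so $\|h-h'\|\le Cr$. Since $E$ is Lipschitz, $|E(h)-E(h')|\le Cr$. By (2) and (5),
$$
e^{-CR}q(\pi h)\le E(h')\le q(\pi h).
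$$
These inequalities give (6). ∎

**Proof of Theorem 1.** By Proposition 1, the part of $F$ in a ball of radius $R+1$ is the image, under an $e^{CR}$-Lipschitz map, of part of a fixed compact subset of a $\delta$-dimensional manifold. For $\varepsilon\le1$ it is thus covered by $e^{CR}\varepsilon^{-\delta}$ balls of radius $\varepsilon$.

The space $V|_{\mathcal A}$ has dimension $d_S-u$. Its points of norm at most $R$ within distance $\varepsilon$ of $F$ therefore have volume at most $e^{CR}\varepsilon^{d_S-u-\delta}$. This bound is trivial for $\varepsilon>1$. A single patch of $F$ gives a matching lower bound for fixed large $R$ and small $\varepsilon$.

Combine these bounds with (6), Lemma 2 and the homogeneity of $q$. The hypotheses of Lemma 1 hold with $\rho=d_S-u-\delta+k/2$, which gives the stated $\lambda$ and $m$.

For the last assertion, consider the forms $\partial_Q,\partial'_Q$ whose absolute value at $\pi h$ is at most $q(\pi h)^{1/2}$. They include one form from every square. Projecting $\pi h$ onto their common kernel in $U$ moves it by $O(q(\pi h)^{1/2})$ and produces a zero of $q$. By (6), on bounded sets $h$ is within $O(E(h)^{1/2})$ of some $h^*$ with $E(h^*)=0$. On such sets $E(h)=O(\|P_\beta-P_0\|)$, and the function $f^*$ determined by $h^*$ satisfies $\|f-f^*\|=O(\|P_\beta-P_0\|+\|h-h^*\|)$. ∎

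**Proof of Corollary 1.** Since $k\le u$, statements 3 and 4 are equivalent. If $u=\delta=0$, then (6) gives $E(h)\asymp\|h-h_0\|$ near $h_0$, so the Jacobian has full rank. Full rank implies that $\beta_0$ is isolated.

If $\delta>0$, we can move $h_0|_{\mathcal A}$ along $F$ with $\pi h_0$ fixed. If $u>0$, we can add multiples of the non-zero function $1-1_{\mathcal A}$. Both moves preserve $E=0$, so $\beta_0$ is not isolated. ∎

## 5. Concluding remarks

For decomposable $G^S$, non-identifiability has two sources, and they do not interact. On the dependent contexts the equivalent parameters form an open part of a product of smooth quadrics. On the other cells they form a finite union of linear spaces. The first source lowers $\lambda$ by $\delta/2$ and the second by $u/2-k/4$.

The expansions concern positive distributions in the model and light-tailed priors on the log-linear parameters. They do not cover Dirichlet-type priors, for which the boundary of the probability simplex can change $\lambda$. Theorem 3 is local, and the points it constructs have some vanishing interactions. We have not determined exactly which non-decomposable graphs retain the conclusions of Theorem 1.

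## Appendix A: Proofs of Lemmas 1 and 2 and of Theorem 2

### Proof of Lemma 1

When either is small, $\|P_\beta-P_0\|$ is comparable to the norm of $f-f_0+\psi(h)-\psi(h_0)$ modulo constants. Decompose this function into its component in $V_O$ and the orthogonal component. The first is $f$ plus an analytic function of $h$. The second does not involve $f$, and its norm is comparable to $E(h)$, since a function of $x_S$ lies in $V_O$ exactly when it lies in $V$.

Fix $h$ and a small $\varepsilon$. The set of $f$ with $\|P_\beta-P_0\|\le\varepsilon$ has volume $O(\varepsilon^{d_O-1})$. It is empty if $E(h)>C\varepsilon$, and it has volume at least $c\varepsilon^{d_O-1}$ if $E(h)\le c\varepsilon$.

Let $v(\varepsilon)$ be the prior mass of $\{\|P_\beta-P_0\|\le\varepsilon\}$. For an upper bound, sum over the shells $R-1\le\|h\|\le R$ and use the tail condition. For a lower bound, use positivity of $\varphi$ on compact sets. We obtain
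$$
v(\varepsilon)\asymp\varepsilon^{2\lambda}\{\log(1/\varepsilon)\}^{m-1}\quad\text{as }\varepsilon\to0 .
$$
In particular, $v(r\varepsilon)\le Cr^{2\lambda}v(\varepsilon)$ for all $r\ge1$.

Let $\hat P$ be the empirical distribution. Work on the event $\|\hat P-P_0\|\le c_0N^{-1/2}$, whose probability is arbitrarily close to 1 for large $c_0$. For large $N$, the quantity $N\operatorname{KL}(\hat P\|P_\beta)$ is bounded when $\|P_\beta-P_0\|\le N^{-1/2}$. By Pinsker's inequality, it is at least $cN\|P_\beta-P_0\|^2-C$ for all $\beta$. Hence
$$
c\,v(N^{-1/2})\le\int e^{-N\operatorname{KL}(\hat P\|P_\beta)}\varphi(\beta)\,d\beta\le C\sum_{r\ge1}e^{-c(r-1)^2}v(rN^{-1/2})\le C\,v(N^{-1/2}).
$$
The integral is $L_N$ divided by the maximized saturated likelihood. The logarithm of the latter exceeds $\hat\ell_N$ by at most $N\operatorname{KL}(\hat P\|P_0)$, which is bounded on the same event. ∎

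### Proof of Lemma 2

By homogeneity, the radius of the ball and constant factors in $\varepsilon$ are immaterial. It suffices to obtain the order $2^{-kr}r^{m-1}$ for $\varepsilon\asymp4^{-r}$, with $r$ a positive integer.

*Upper bound.* List all forms $\partial_Q,\partial'_Q$ on $U$, together with a basis of $U^*$. Suppose that $\|g\|\le1$ and $q(g)\le2^{-2r-1}$. For $1\le i\le2r$, let $W_i$ be the span of the listed forms $\ell$ with $|\ell(g)|\le2^{-i}$. For $i\le r$, every square has $\partial_Q\in W_i$ or $\partial'_Q\in W_{2r+1-i}$. Thus the pairs $(W_i^\perp,W_{2r+1-i}^\perp)$, $1\le i\le r$, form a chain of admissible pairs, possibly with repetitions.

Every listed form in $W_i$ is $O(2^{-i})$ at $g$, with a uniform constant because the list is finite. Choose a basis of listed forms adapted to the flag $(W_i)$. In these coordinates, the points $g$ producing this flag have volume
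$$
O\big(2^{-\sum_i\dim W_i}\big).
$$
The sum in the exponent is the total cost of the $r$ pairs.

Only finitely many chains of distinct pairs can occur. For each of them, sum the bound over the numbers of repetitions, which add up to $r$. At most $m$ pairs have cost $k$, and the others contribute convergent geometric series. The total is $O(2^{-kr}r^{m-1})$.

*Lower bound.* Take a chain of $m$ pairs of least cost, and a basis $\ell_1,\dots,\ell_u$ of $U^*$ adapted to their annihilators. For non-negative integers with $r_1+\dots+r_m=r$, put
$$
\nu(\ell)=\sum_{j=1}^m r_j\big(1\{\ell|_{U_0^j}=0\}+1\{\ell|_{U_1^j}=0\}\big).
$$
The region
$$
2^{-\nu(\ell_i)-1}<|\ell_i(g)|\le2^{-\nu(\ell_i)},\qquad i=1,\dots,u,
$$
has volume $c\,2^{-kr}$. On it, each listed form satisfies $|\ell(g)|\le C2^{-\nu(\ell)}$. Admissibility, applied to both orders of the directions, gives $\nu(\partial_Q)+\nu(\partial'_Q)\ge2r$. So $q\le C4^{-r}$ on the region.

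Distinct pairs of equal cost in a chain have distinct spaces $U_1^j$. The numbers $\nu(\ell_i)$ therefore determine the partial sums of $(r_j)$, and different choices give disjoint regions. The number of choices is of order $r^{m-1}$. ∎

### Proof of Theorem 2

*(i)* We may take $h_0=0$. By (2), $e^{-CR}q\le E\le q$ on the ball of radius $R\ge1$. Lemmas 1 and 2, with $U=V$, give $\lambda=(d_O-1)/2+k/4$. It remains to show that
$$
k=2d_S-\max_C\,l_C(1+d_{\operatorname{lk}C}).\tag{7}
$$

Consider the pairs $(U_0,U_1)$ that satisfy the condition on squares, whether nested or not. This family is closed under exchanging the two spaces. With two pairs it also contains
$$
(U_0\cap U_0',\,U_1+U_1')\quad\text{and}\quad(U_0+U_0',\,U_1\cap U_1').
$$
The sum of the four dimensions is preserved, so the pairs of largest total dimension are closed under these operations. Among them there is therefore one with smallest $U_0$ and largest $U_1$. Comparison with its exchange shows that it is nested. Being unique, it is invariant under permutations of the levels of each variable.

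Under this group, $V=\bigoplus_CH_C$ over complete sets $C$, where $H_C$ consists of the functions of $x_C$ that sum to zero in each argument. The $H_C$ are pairwise non-isomorphic irreducible representations, being outer tensor products of standard and trivial representations. So $U_0$ and $U_1$ are sums of some of them.

Suppose that $H_C\subseteq U_0$, $H_{C'}\subseteq U_1$, $i\in C$, $j\in C'$ and $i\ne j$. No difference in direction $i$ vanishes on $H_C$, and none in direction $j$ vanishes on $H_{C'}$. Hence $i$ and $j$ are adjacent. It follows that the union $C^*$ of the sets occurring in $U_0$ is complete, and that
$$
U_0\subseteq V_{C^*},\qquad U_1\subseteq V_{C^*\cup\operatorname{lk}C^*}.
$$
Conversely, $(V_C,V_{C\cup\operatorname{lk}C})$ is admissible for every complete $C$, and its dimensions are $l_C$ and $l_Cd_{\operatorname{lk}C}$. This proves (7).

*(ii)* If $T$ is complete, then $\psi(h_0)\in V$ and part (i) applies. Suppose that it is not. Since $G^S$ has no chordless four-cycle, $B$ is unique and $\operatorname{lk}B$ is complete. Also $T\setminus B\subseteq\operatorname{lk}B$.

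For generic $h_0$, changing the level of one node of $T$ always changes $h_0$. Every cell thus lies in a dependent context, so $u=k=0$ and $m=1$. By (6), $\delta$ is the nullity of the differential of $h\mapsto(\Delta_Q\psi(h))_Q$ at $h_0$. Putting $\xi=\eta/(1+w)$ for a kernel vector $\eta$, we obtain
$$
\delta=\dim\{\xi\in V:w\xi\in V\}.
$$

A node $j\in S\setminus(B\cup\operatorname{lk}B)$ is outside $T$ and is non-adjacent to some $i\in B$. On a square with these directions, $w$ varies only with $x_i$, so additivity of $\xi$ and $w\xi$ forces $\xi$ to be free of $x_j$. The problem now separates over the $l_{\operatorname{lk}B}$ values of $x_{\operatorname{lk}B}$. Fix one of them.

By Lemma 3, for each $i\in B$ we can write uniquely $\xi=\xi_i+\xi_i'/w$, with $\xi_i$ and $\xi_i'$ free of $x_i$. For non-adjacent $i,j\in B$, the same lemma gives $\xi_j=\xi_i'/w$. Thus
$$
\xi=\xi_i+\xi_j,\qquad w\xi_j\text{ is free of }x_i .
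$$
If $\bar G^B$ has an odd cycle, connectedness gives $\xi_i=\xi/2$ for all $i$. Then $\xi$ and $w\xi$ are both constant, so $\xi=0$.

Otherwise let $B_1,B_2$ be the two sides, which are complete in $G^S$. The $\xi_i$ agree on each side. Their common value on $B_1$ depends only on $x_{B_2}$, and its product with $w$ depends only on $x_{B_1}$. The symmetric statement holds for $B_2$. So a non-zero solution exists exactly when $w=t(x_{B_1})s(x_{B_2})$, and the solutions are then $\operatorname{span}(1/t,1/s)$.

For generic $h_0$, this factorization holds for all values of $x_{\operatorname{lk}B}$ if no edge of $H$ joins the sides, and for none otherwise. Hence $\delta=2l_{\operatorname{lk}B}$ or $\delta=0$, respectively. ∎

## Appendix B: Proof of Theorem 3

The decomposition in the proof of Lemma 1 replaces $f$ by coordinates that will belong to $z'$. It remains to treat the ideal $\mathcal I$ of germs at $h_0\in V$ generated by the functions $\Delta_Q\psi(h)-\Delta_Q\psi(h_0)$.

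All manipulations of equations below preserve the ideal. To *eliminate* an unknown is to solve an equation for it by the implicit function theorem; that equation becomes a coordinate of $z'$. Unknowns that occur in no equation form $z''$.

The construction attaches two unknowns to each of several lines in a grid. Lines that cross impose relations between their unknowns, and these relations are enough to add and multiply.

### Step 1: A linear family

Name the non-adjacent pairs $(y_1,y_2)$, $(y_3,y_4)$ and $(v_i,j_i)$ for $i=1,2,3$. Here $v_i\in\{1,\dots,M\}$ and the other variables take values in $\{0,1\}$. We call $v=(v_1,v_2,v_3)$ a *position*.

Let $\mathcal L$ be a set of axis-parallel lines in the grid of positions, none having a fixed coordinate equal to $M$. Each line has a *type* in $\{1,2\}$ and a *mark* in $\{0,1\}$. Lines of the same type are required to be disjoint.

For fixed $(v,j)$, consider the function of $y$ given by
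$$
\begin{aligned}
h={}&y_1\{(1-y_3)b+y_3a\}+(1-y_1)\{(1-y_4)b'+y_4a'\}\\
&+\tau\,y_4\,1\{y_2=\iota\}+\tau'y_3\,1\{y_2=\iota'\}.
\end{aligned}\tag{8}
$$
The coefficients are assigned as follows.

- Each position has its own parameters $a,a'$.
- Each line $\ell\in\mathcal L$ has parameters $\tau_\ell,b_{\ell,0},b_{\ell,1}$.
- If $v$ lies on a line $\ell$ of type 1 and direction $i$, then $\tau=\tau_\ell$, $b=b_{\ell,j_i}$, and $\iota$ is the mark of $\ell$. Otherwise $\tau=0$ and $b$ is a parameter of the position.
- The same rule with type 2 defines $\tau',b',\iota'$.
- Unless $v$ lies on two lines, the undefined marks are chosen so that $\iota\ne\iota'$.

These parameters are coordinates on a linear space $\Lambda$ of functions.

The *port* of a line is the set $\{y_1=1,y_3=0\}$ for type 1 and $\{y_1=0,y_4=0\}$ for type 2. The two ports are disjoint. A member of $\Lambda$ depends on $j_i$ only where $y$ is in the port of a line of direction $i$ through $v$, and there it is constant in $v_i$. Hence $\Delta_Qh=\Delta_Q\psi(h)=0$ on all $(v_i,j_i)$-squares. Since (8) has no term containing $y_1y_2$ or $y_3y_4$, we have $\Lambda\subseteq V$.

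We choose $h_0\in\Lambda$, denoting its parameters by a superscript 0. Put $\tau^0_\ell=\log2$ for type 1 and $\tau^0_\ell=-\log2$ for type 2. Where two lines with different marks cross, $a^0$ and $a'^0$ will be prescribed. Every other parameter of the kinds $a,a',b,b'$ receives a generic value: its difference from any other such value is not an integer multiple of $\log2$.

Write $[c,c';\vartheta]$ for a square with values $c,c'$ along one direction and increment $\vartheta$ along the other. With $\chi=1\{\iota=\iota'\}$, the eight $y$-squares of (8) are
$$
[b,b';0],\qquad[b,\,a+(1-\chi)\tau';0],\qquad[b',\,a'+(1-\chi)\tau;0],\tag{9}
$$
$$
[b,a';\tau],\qquad[b',a;\tau'],\qquad[b,\,a+\chi\tau';\tau],\qquad[b',\,a'+\chi\tau;\tau'],\tag{10}
$$
$$
[a+\tau',\,a'+\tau';\tau-\tau']\ \text{ if }\chi=0,\qquad[a,a';\tau+\tau']\ \text{ if }\chi=1.\tag{11}
$$

### Step 2: Reduction to the family

Suppose that exactly one of $\partial_Qh_0$ and $\partial'_Qh_0$ is zero. By (2), the generator for $Q$ is a unit times the corresponding linear form. We show that any $h\in V$ annihilated by all these forms lies in $\Lambda$. It follows that $\mathcal I$ contains the linear equations of $\Lambda$.

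Fix all variables except $(v_i,j_i)$. If the resulting line of positions belongs to $\mathcal L$ and $y$ is in its port, then $h_0$ varies with $j_i$ alone. So $h$ is constant in $v_i$.

In every other case $h_0$ is free of $j_i$. It varies with $v_i$, because the position with $v_i=M$ lies on no other line of $\mathcal L$ and contributes its own generic parameter. So $h$ is free of $j_i$.

Consequently, on the port of a line $\ell$ of direction $i$, the value of $h$ depends only on $(\ell,j_i,y)$. Elsewhere it depends only on $(v,y)$.

Now fix $(v,j)$. Since $h\in V$, its $y_2$-difference has the form $c_0+c_3y_3+c_4y_4$. The first square in (9) forces $c_0=0$. Subtracting the last two terms of (8), with suitable $\tau,\tau'$, leaves a function of $(y_1,y_3,y_4)$ that is additive in $y_3,y_4$. By the other two squares in (9), it is free of $y_4$ when $y_1=1$ and free of $y_3$ when $y_1=0$. So $h$ has the form (8). If a type is absent at $v$, the first two squares in (10) force the corresponding $\tau$ or $\tau'$ to vanish.

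Finally, $(b,\tau)$ can be read on the first port and $(b',\tau')$ on the second, while $a,a',\tau,\tau'$ can all be read off the ports. The dependence on $(v,j)$ is therefore the one specified in Step 1, and $h\in\Lambda$.

### Step 3: The equations on the family

For linear forms $c,\vartheta$ on $\Lambda$, put
$$
D(c,\vartheta)=\psi(c+\vartheta)-\psi(c)-\psi(c^0+\vartheta^0)+\psi(c^0).
$$
The square $[c,c';\vartheta]$ gives the equation $D(c,\vartheta)=D(c',\vartheta)$. We also have the identity
$$
D(c,\vartheta+\vartheta')=D(c,\vartheta)+D(c+\vartheta,\vartheta').\tag{12}
$$

Since $\tau^0_\ell\ne0$, the function $D(c,\tau_\ell)$ has non-zero derivative in $c$. We can thus replace the coordinate $b_{\ell,0}$ by $\kappa_\ell=D(b_{\ell,0},\tau_\ell)$. The equations from (10), for the two values of $j_i$, give $D(b_{\ell,1},\tau_\ell)=\kappa_\ell$, which eliminates $b_{\ell,1}$.

Put $\sigma=\psi'(c^0)\in(0,1)$. Since $e^{\psi(c+\tau)-\psi(c)}=1+\psi'(c)(e^\tau-1)$, the equation $D(c,\tau_\ell)=\kappa_\ell$ is equivalent to $\psi'(c)=\sigma+\alpha_\ell(\sigma)$, where
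$$
\alpha_\ell(\sigma)=\frac{e^{\kappa_\ell}\{1+\sigma(e^{\tau^0_\ell}-1)\}-1}{e^{\tau_\ell}-1}-\sigma.\tag{13}
$$
This is an affine function of $\sigma$, and it vanishes at $h_0$. The map $(\tau_\ell,\kappa_\ell)\mapsto(\alpha_\ell(0),\alpha_\ell(1))$ has invertible differential there. We take the affine functions $\alpha_\ell$ as the unknowns attached to the lines.

A position on no line gives no equation. A position on one line $\ell$ gives only $D(a,\tau_\ell)=D(a',\tau_\ell)=\kappa_\ell$, which eliminates $a$ and $a'$. It remains to consider a crossing of a line $\ell$ of type 1 with a line $\ell'$ of type 2.

*Different marks.* The squares (10) give
$$
D(a,\tau)=D(a',\tau)=\kappa_\ell,\qquad D(a,\tau')=D(a',\tau')=\kappa_{\ell'}.
$$
The equation from (11) follows by (12). Eliminating $a$ and $a'$ leaves
$$
\alpha_\ell(\sigma)=\alpha_{\ell'}(\sigma),\qquad\alpha_\ell(\sigma')=\alpha_{\ell'}(\sigma'),\tag{14}
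$$
where $\sigma=\psi'(a^0)$ and $\sigma'=\psi'(a'^0)$ are ours to choose. Taking $\sigma\ne\sigma'$ imposes $\alpha_\ell=\alpha_{\ell'}$. Taking $\sigma=\sigma'$ imposes equality at one point.

*Equal marks.* Here $\tau^0+\tau'^0=0$ and $a^0\ne a'^0$. By (2), the square (11) gives $\tau+\tau'=0$. The first two squares in (10) eliminate $a'$ and $a$. By (12), each of the other two then gives $\kappa_{\ell'}=-\kappa_\ell$.

Represent an affine function by its values $(\alpha_0,\alpha_1)$ at 0 and 1. For $\alpha_\ell$, formula (13) gives
$$
1+\alpha_1-\alpha_0=\frac{e^{\kappa_\ell}}{e^\tau-1},\qquad1+\alpha_1-2\alpha_0=\frac1{e^\tau-1}.
$$
It also gives $\alpha_{\ell'}=(e^{\tau-\kappa_\ell}\alpha_0,\ e^{-\kappa_\ell}\alpha_1/2)$. The crossing therefore imposes exactly $\alpha_{\ell'}=\Psi(\alpha_\ell)$, where
$$
\Psi(\alpha_0,\alpha_1)=\left(\frac{\alpha_0(2+\alpha_1-2\alpha_0)}{1+\alpha_1-\alpha_0},\ \frac{\alpha_1(1+\alpha_1-2\alpha_0)}{2(1+\alpha_1-\alpha_0)}\right).
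$$
In particular $\Psi(z,z)=(2z-z^2,(z-z^2)/2)$. For $\Psi^2=\Psi\circ\Psi$, substitution yields
$$
d\Psi^2(0)=\operatorname{diag}(4,1/4),\qquad\big(\Psi^2(z,z)\big)_0=4z-3z^2.\tag{15}
$$

### Step 4: Arranging the lines

We can realize any finite system in unknown affine functions whose relations have the forms
$$
\alpha(\sigma)=\tilde\alpha(\sigma)\quad(0<\sigma<1),\qquad\text{or}\qquad\tilde\alpha=\Psi^2(\alpha).\tag{16}
$$

Give each unknown two *main lines*, one of type 1 and mark 0, the other of type 2 and mark 1. Identify the two by relations of the first form at two distinct points. Every relation can now be taken to run from a main line of type 1 to one of type 2.

Number the main lines, and place line $g$ at $\{(\cdot,g,g)\}$. If relation number $r$ runs from $g$ to $g'$, add the lines
$$
\ell=\{(r,\cdot,g)\}\ \text{ of type 2},\qquad\ell'=\{(r,g',\cdot)\}\ \text{ of type 1}.
$$
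The only crossings created are those of $g$ with $\ell$, of $\ell$ with $\ell'$, and of $\ell'$ with $g'$. Lines of the same type are thus disjoint. Any $M$ larger than all the indices will do.

For a relation of the first form, give $\ell,\ell'$ the marks $1,0$. All three crossings are of the kind (14). Let the first two copy the affine function and the third impose equality at $\sigma$.

For a relation of the second form, use the marks $0,1$. The outer crossings each apply $\Psi$, and we let the middle one copy. In both cases, eliminating $\alpha_\ell$ and $\alpha_{\ell'}$ leaves exactly the required relation.

### Step 5: Arithmetic

By (15), the relation $\alpha=\Psi^2(\alpha)$ is locally equivalent to $\alpha=0$. So the zero function can be one of the unknowns.

Call a linear form $L$ in the coefficients of the unknowns *available at* $\sigma\in(0,1)$ if it is the value at $\sigma$ of an unknown, possibly an auxiliary one that can be eliminated. Zero is available everywhere. If $L$ is available at $\sigma$ and $L'$ at $\sigma'\ne\sigma$, we may introduce the affine function with these two values. Its values at all other points become available.

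Taking $L'=0$, with $\sigma'$ between $\sigma$ and $\sigma''$, makes any negative multiple of $L$ available at any $\sigma''\ne\sigma$. Two or three such steps make any non-zero multiple available anywhere. Values at $1/4$ and $3/4$ give their average at $1/2$. Since the values of the unknowns span all linear forms, every linear form is available and can be equated to zero. Thus (16) expresses all homogeneous linear equations.

In particular, we may require an unknown to be a constant function, and use it as a scalar variable $z$. By (15), $z^2$ is a linear combination of $z$ and a coefficient of $\Psi^2(z,z)$. Products follow by polarization. We can therefore compute the entries of $\Phi(z)$ by successively introducing auxiliary unknowns, and then equate these entries to zero.

Eliminating the auxiliary unknowns leaves the scalar variables $z$, the free variables $z''$, and precisely the equations $\Phi(z)=0$. ∎
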